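# Identifying Causal Effects with Nearly Optimal Intervention Cost When Only the Response Is Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment often reports only the outcome that one wishes to change. Wang, Wu, Huang and Zhou (2020) showed that $p$ such experiments suffice to identify the causal effects of $p$ variables on a response. Their strategy can use exponentially more experiments than necessary. We give a randomized polynomial-time strategy that always identifies all the effects and never exceeds their bound. On every essential graph, its expected cost is within a factor $O(\log\log p)$ of the minimax cost over all adaptive randomized strategies. The factor is constant when the chain components have bounded clique size. Randomization is necessary: on some graphs, every deterministic strategy loses a factor $\Omega(\sqrt{\log p})$.

## 1. Introduction

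To choose an action, a decision maker needs to know how each available variable affects an outcome $Y$. Observational data determine the causal graph only up to Markov equivalence, so interventions are usually required. They are expensive, and afterwards it may be impossible to measure anything except $Y$.

Wang et al. (2020) proved that this limited feedback is enough. Every intervention of their algorithm ACI orients an ancestor edge, and $p$ interventions identify all effects (their Theorem 2 and Corollary 1). This bound does not compare ACI with the best strategy for the graph at hand. On $X_1\to\cdots\to X_p\to Y$, ACI spends $p$ interventions, while binary search spends $\lceil\log_2(p+1)\rceil$.

Let $\mathrm{OPT}(\mathcal G)$ be the least worst-case expected cost of any correct strategy for the essential graph $\mathcal G$, with no limit on computation. Let $\omega$ be the largest clique size in a chain component. We make three contributions.

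1. **A nearly optimal strategy for every graph.** Its expected cost is $O(\min\{\omega,\log\log p\})\cdot\mathrm{OPT}(\mathcal G)$ (Theorem 3).
2. **A simulation of full observation.** Any $k$ queries for entire parent sets can be answered with $O(k+\mathrm{OPT}\cdot\log\log p)$ expected response-only interventions. The replies are exact for a fixed DAG with the true causal effects on $Y$ (Theorem 2).
3. **A separation.** No deterministic strategy has the first guarantee, whatever its running time (Theorem 4).

Sections 2 and 3 give the background. Section 4 constructs the strategy, Section 5 analyzes it, and Section 6 concludes.

## 2. Related Works

The closest work is Wang et al. (2020), who also analyze the average cost of ACI on paths and complete graphs. Wang & Zhou (2021) extend the setting to latent variables. We know of no earlier nontrivial approximation guarantee for general graphs in this setting.

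More is known when all variables are observed. Choo et al. (2022) learn the DAG within a factor $O(\log p)$ of its verification number, the cost of certifying a correct guess. Shiragur et al. (2023) orient a prescribed edge set within a factor $O(\log p\log\omega)$ of the corresponding number. That benchmark is unattainable here. On a star centered at $Y$, one intervention certifies the parent of $Y$, but finding it takes $\Omega(p)$. Parent search in causal bandits (Konobeev et al., 2023) also observes the other variables. Akbari et al. (2022) use hitting sets to design experiments for a known graph with confounders.

We borrow several ideas. The first half of Lemma 6 adapts the covered-edge bounds of Porwal et al. (2022) and Choo et al. (2022). Section 4.3 uses the Meek separators of Shiragur et al. (2023) and the decomposition by source vertex of He et al. (2015). Its centroid argument follows the analyses for trees by Greenewald et al. (2019) and Berendsohn et al. (2023).

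## 3. Preliminary

**Model.** We keep the assumptions of Wang et al. (2020). There are no latent variables, faithfulness and interventional faithfulness hold, and intervening on an ancestor of $Y$ changes its distribution. The essential graph $\mathcal G$ is given, and distributions are known exactly.

By their Proposition 3, $P(Y\mid do(X_i))$ then carries the same information as the following *outcome*. It is $\bot$ if $X_i$ is not an ancestor of $Y$. Otherwise it is the minimal parental back-door set returned by their Algorithm 1: the parents of $X_i$ that are d-connected to $Y$ given $X_i$ and the other parents. An intervention returns this outcome. Our running times do not include extracting it from the distribution.

A strategy is *correct* if it always determines all $p$ outcomes, and hence all effects. Outcomes are cached, so its cost is the number of distinct variables intervened on. We define $\mathrm{OPT}(\mathcal G)$ as the minimum over correct randomized adaptive strategies of the maximum expected cost over DAGs in the class. Logarithms are binary, $n=\max\{p+1,4\}$, and $\lambda=\lceil\log\log n\rceil$.

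**Additivity.** By the minimax theorem, every finite identification problem has a *hardest prior*, under which every correct strategy pays at least the optimum in expectation. Suppose the hidden object has independently selectable parts that govern the outcomes on disjoint vertex sets. Draw each part from its hardest prior. Conditioning on the other parts shows that a correct strategy spends at least the optimum of each part on that part's vertices.

**Graphs.** Observational and interventional essential graphs are chain graphs with chordal chain components. All vertices of a component have the same parents outside it. The DAGs in the class arise by directing the components independently, without cycles or v-structures (Hauser & Bühlmann, 2012, Proposition 16 and Theorem 18).

An *orientation* of a chordal graph $H$ will always mean an acyclic one whose parent sets are cliques. By chordality, acyclicity only needs checking on triangles. We write $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$, and $\mathrm{De}(v)$ for the descendants of $v$, including $v$. Open and closed neighborhoods are $N(\cdot)$ and $N[\cdot]$. A component $B$ of $H-S$ is *full* if $N(B)=S$. A *minimal separator* is a set with at least two full components.

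We use the following standard facts.

- Any ordered clique can be placed first in an orientation. There are fewer than $n$ minimal separators. For any vertex weights, deleting a suitable clique leaves components of at most half the total weight. All of these objects are computable in polynomial time from clique trees (see Blair & Peyton, 1993).
- Reversing an edge $u\to v$ with $\mathrm{Pa}(v)=\mathrm{Fa}(u)$ gives an orientation (Chickering, 1995).
- Whether prescribed arcs extend to an orientation is decidable in polynomial time (Meek, 1995).

**Lemma 1.** *Every orientation has these properties.*

*(a) An induced path whose ends lie in a set closed under parents lies in that set. The set $\mathrm{De}(v)$ is the component of $v$ in $H-\mathrm{Pa}(v)$. A connected induced subgraph has a unique source, which reaches all of it. The ancestors of a vertex are totally ordered by reachability.*

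*(b) Let $K$ be a clique, $B$ a component of $H-K$, and $x\in N(B)$. If $x$ has no parent in $B$, then $B\subseteq\mathrm{De}(x)$. If $x$ has a parent $w\in B$, then every later vertex of $N(B)$ has a parent in $B$, and every earlier vertex of $K$ is adjacent to $w$.*

*(c) If $B$ is connected and $N(B)$ is a clique, the edges meeting $B$ can be reoriented so that none leaves $B$. Whenever none leaves $B$, its source has parent set $N(B)$.*

*Proof.* (a) An induced path has no collider, so each of its vertices reaches an end. If it starts with an outgoing edge, it is directed. This gives the first three claims. If $a,b$ are ancestors of $v$ and $b\notin\mathrm{De}(a)$, a directed path from $b$ to $v$ must meet $\mathrm{Pa}(a)$.

(b) The first claim follows from (a). A later vertex with no parent in $B$ would therefore close a cycle through $w$ and $x$. An earlier vertex is, like $w$, a parent of $x$.

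(c) Orient $H[N[B]]$ with $N(B)$ first, in its present order. A vertex of $N(B)$ that is not a parent of the source would be its descendant by (a), which is impossible. ∎

## 4. The Proposed Approach

Graph decomposition reduces the task to one chordal graph. Structure inference recovers a requested parent set from response-only interventions. Intervention variable selection decides which parent sets to request.

### 4.1. Graph Decomposition

Fix a chain component $H$ with true orientation $D$. From now on, parents and paths are taken within $H$. Let $T$ be the set of vertices of $H$ with a directed path to $Y$ in $\mathcal G$, and let $A$ be the set with a directed path to $T$ in $D$. Paths may have length zero.

**Definition 1.** A vertex $u\in U$ *escapes* $U$ if some path of $H$ from $u$ to $T$ meets $U$ only in $u$. A nonempty clique is *exposed* if all its vertices escape it. A component of $H-U$ is *blind* if it misses $T$. Let $W(U)$ be the set of vertices in blind components that are adjacent to all of $U$, and put $Z(U)=W(U)\cap A$.

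Let $Q(v)$ and $E(v)$ be the sets of vertices escaping $\mathrm{Fa}(v)$ and $N[v]$, respectively. The *answer* at $v$ is $Q(v)$ if $v\in A$, and $\bot$ otherwise. By Lemma 1(a), it depends on $D$ only through $\mathrm{Pa}(v)$. Let $\mathrm{OPT}(H)$ be the minimax cost of determining all answers in $H$.

**Proposition 1.** *The outcome and the answer at $v$ determine each other. Consequently $\mathrm{OPT}(\mathcal G)\ge\sum_H\mathrm{OPT}(H)$.*

*Proof.* Vertices of a component share their outside parents. So a directed path to $Y$ in the true DAG can, after leaving $H$, be shortened to a directed path of $\mathcal G$. Thus $A$ is the set of ancestors of $Y$ in $H$.

Let $v\in A$, and let $\Pi$ be the set of outside parents of $H$. A parent $u$ belongs to the outcome exactly when, in the moral graph of the ancestors of $Y$, some path from $u$ to $Y$ avoids the rest of $\Pi\cup\mathrm{Fa}(v)$. In that graph, an edge at a vertex of $A\setminus T$ is an edge of $H$ or leads to $\Pi$. For $u\in H$, such a path therefore shows that $u$ escapes $\mathrm{Fa}(v)$. Conversely, a shortest escaping path lies in $A$ by Lemma 1(a), and continues from $T$ to $Y$ outside $H\cup\Pi$. So the outcome meets $H$ in $Q(v)\setminus\{v\}$.

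Deleting $\Pi\cup Q(v)$ leaves the same component of $Y$ as deleting $\Pi\cup\mathrm{Fa}(v)$. Given $Q(v)$, membership of each $u\in\Pi$ in the outcome is thus a d-separation statement, which is common to the whole class. The inequality follows by additivity. ∎

We discard components with $T=\emptyset$. If $Y\in H$, its answer is always $\{Y\}$ and needs no intervention.

**Lemma 2.**

*(a) If $v\in A$, then $Q(v)$ is exposed, contains $v$, and satisfies $\mathrm{Fa}(v)=Q(v)\cup Z(Q(v))$.*

*(b) If $v\notin A$, then $E(v)$ is an exposed clique, $v\in W(E(v))$, and $E(v)\subseteq\mathrm{Pa}(v)\subseteq E(v)\cup W(E(v))$.*

*(c) If $E$ is exposed, then $E(z)=E$ for all $z\in W(E)$, so the sets $W(E)$ are pairwise disjoint. If also $Z(E)\neq\emptyset$, then $E\subseteq A$ and $E=Q(v)$ for the last vertex $v$ of $E$.*

*Proof.* The last vertex of $U$ on a path to $T$ escapes $U$. Hence deleting the escaping vertices leaves the rest of $U$ in blind components.

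In (a), this gives $\mathrm{Fa}(v)\setminus Q(v)\subseteq Z(Q(v))$. Conversely, a vertex of $Z(Q(v))$ has a directed path into $Q(v)$ and is adjacent to $v$, so it is a parent of $v$.

In (b), an escaping child would put $v$ in $A$ by Lemma 1(a). So $E(v)\subseteq\mathrm{Pa}(v)$. The other parents are adjacent to all of $E(v)$ and lie in the blind component of $v$.

In (c), let $B$ be the blind component of $z$. Whenever $E\subseteq U\subseteq E\cup B$, exactly the vertices of $E$ escape $U$. Taking $U=N[z]$ gives $E(z)=E$. Suppose $z\in A$. Prefixing $z$ to a shortest escaping path from $e\in E$ gives an induced path, so $e\in A$. As in (a), $z$ is a parent of $v$, and we may take $U=\mathrm{Fa}(v)$. ∎

By (a), the answers together determine the parents of every vertex in $A$. We now fix a convention outside $A$. For each exposed $E$ and clique $Z\subseteq W(E)$, fix an efficiently computable orientation of $H[W(E)]$ that puts $Z$ first. Redirect the edges inside each $W(E)\setminus A$ according to the orientation fixed for $Z(E)$.

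Parent sets remain cliques by (b). Consider a triangle containing a redirected edge. If it lies in $W(E)$, it follows the fixed orientation. Otherwise its third vertex is a parent of both ends or a child of both, again by (b). So the result is an orientation, and it has the same answers. **We henceforth let $D$ denote this orientation.**

### 4.2. Structure Inference

A *parent query* asks for $\mathrm{Pa}(v)$. By Lemma 2 and our convention, it is settled by the answer at $v$ and by $Z(E)$ for one exposed clique $E$. It remains to find $Z(E)$ cheaply. We do so by giving priority to candidates behind which much work would remain.

**Definition 2 (Pocket).** A *pocket* is a pair $\pi=(K,v)$ in which $K$ is a clique, $W(K)\ne\emptyset$, and the *apex* $v$ escapes $K$. Put $G=K\setminus\{v\}$. The *interior* $I$ is the union of the blind components of $H-K$ adjacent to $v$, and $R=I\cup\{v\}$.

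The pocket is *active* if all edges between $G$ and $R$ point into $R$, and all other edges with exactly one end in $R$ point out. Pockets are *disjoint* if their sets $R$ are disjoint. An *inner pocket* of an active $\pi$ is an active pocket with apex in $I$.

If $\pi$ is active, then $v\in A$ and $Q(v)\subseteq K\subseteq\mathrm{Fa}(v)\subseteq K\cup I$, and every vertex of $A\cap I$ reaches $v$. For $x\in I$, let $z_\pi(x)$ be the neighbor of $v$ on a fixed shortest path from $x$ to $v$ in $H[R]$. Primed symbols refer to a pocket $\pi'$.

**Lemma 3.** *Let $\pi$ be active.*

*(a) The edges inside $R$ may be redirected as in any other orientation in which $\pi$ is active. This* refilling *gives an orientation and changes no answer outside $I$.*

*(b) An inner pocket satisfies $R'\subseteq I$. Two active pockets with distinct apexes, neither inner to the other, are disjoint and satisfy $K'\cap I=K\cap I'=\emptyset$.*

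*(c) If $x\in I$ lies in $A$, or in $R'$ for an inner pocket $\pi'$, then $z_\pi(x)\in\mathrm{Pa}(v)$.*

*Proof.* (a) Each parent set and each triangle is directed as in one of the two orientations, because a triangle with an edge inside $R$ lies in $R\cup G$. Parents outside $R$ do not change. The set $Q(v)$ always consists of the vertices escaping $K$.

(b) Let $v'\in I$. Then $v$ is a proper descendant of $v'$, so it has a path to $T$ avoiding $K'$. Hence no blind component of $H-K'$ meets the clique $K$. The connected set $R'$ thus avoids $K$ and lies in $I$.

Now suppose that neither pocket is inner to the other. A vertex of $K'\cap I$ would have the child $v'\notin R$, contrary to activity. So $K'\cap I=\emptyset$, and likewise $K\cap I'=\emptyset$. Intersecting components of $I$ and $I'$ would therefore coincide. This would give $v'\in G$ and $v\in G'$, a cycle.

(c) The path from $x$ to $v$ is induced. It contains a vertex of $A$ other than $v$, namely $x$ or a vertex of $K'$. By Lemma 1(a), $z_\pi(x)\in A\cap I$. ∎

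**Definition 3 (Value).** We define $\mathrm{val}(\pi)$ by induction on $|R|$. If $\pi$ is active in an orientation $D'$, let $P_\pi(D')$ be the largest total value of a family of disjoint inner pockets. For a minimal separator $S\supsetneq G$, let $P_\pi(S)$ be the maximum of $P_\pi(D')$ subject to $\mathrm{Pa}_{D'}(v)=S$, or $-\infty$ if there is no such $D'$. For integers $q\ge0$ and $t\ge1$, put
$$\mathcal F_\pi(q,t)=\{S\setminus G:\ P_\pi(S)\ge q,\ |S\setminus G|\le t\}.$$
Let $\tau_\pi(q,t)$ be its fractional hitting number: the least total nonnegative vertex weight that gives every member weight at least one. Set
$$\mathrm{val}(\pi)=\max\{q+t:\ \tau_\pi(q,t)>4t\},\qquad\max\emptyset=0.$$

Values depend only on $(H,T)$. To find $Z=Z(E)$, we maintain a clique $K$ with $E\subseteq K\subseteq E\cup Z$. Note that $Z\setminus K=W(K)\cap A$. The first routine either finds $Z$ or reaches an active pocket. It uses a fixed numbering of the vertices.

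**Algorithm 1: Prepare.** Set $S=\emptyset$ and repeat the following.

If $W(K)=\emptyset$, report $Z=K\setminus E$. If $K\setminus S$ is a single marked vertex $v$, return the pocket $(K,v)$. Otherwise intervene on the least-numbered unmarked $u\in K\setminus S$, and apply the first case that fits.

1. If the answer is $\bot$, report $Z=\emptyset$.
2. If $Q(u)=E$, mark $u$.
3. If $Q(u)\subseteq K$, set $S=Q(u)$.
4. Otherwise take $w\in Q(u)\setminus K$, and let $B$ be its component in $H-K$.
   - (i) If $B$ is not full, set $S=N(B)$.
   - (ii) If $B$ is full and not blind, report $Z=\emptyset$.
   - (iii) If $B$ is full and blind, take a shortest path from $w$ to each $x\in K$ within $B\cup\{x\}$. Add to $K$ a vertex of $B$ on these paths that is adjacent to all of $K$.

For the second routine, fix any reference orientation of $H[W(E)]$, with families $\mathrm{Fa}_0(y)$. The *candidates at scale $t$* form the set
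$$\Lambda_t=\{y\in W(E):\ K\setminus E\subseteq\mathrm{Fa}_0(y),\ |\mathrm{Fa}_0(y)|\le t,\ y\text{ has not answered }\bot\}.$$

**Algorithm 2: Find$(E)$.** Set $K=E$ and run Prepare. Let $\pi$ denote the current pocket. A trial or probe *succeeds* if it finds vertices of $W(K)\cap A$. After a success, add them all to $K$ and rerun Prepare. Stop as soon as $Z$ is reported. For $t=1,2,4,\ldots$, perform the following round.

1. Make $16t$ *trials*. Each intervenes on $z_\pi(x)$ for a uniformly random $x\in I$.
2. Make *probes* until, within this round, failed probes outnumber successful ones or $2\lambda+3$ probes have succeeded. A probe has three parts.
   - (P1) If $|W(K)|\le t$, intervene on all of $W(K)$ and report $Z$.
   - (P2) Intervene on every vertex that lies in $\mathrm{Fa}_0(y)$ for more than half of the $y\in\Lambda_t$. If $|\Lambda_t|\le t$, also intervene on all of $\Lambda_t$.
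   - (P3) Put $q=\max\{0,\mathrm{val}(\pi)-t+1\}$. If $\mathcal F_\pi(q,t)$ is nonempty, intervene on $12t$ vertices drawn independently in proportion to an optimal fractional hitting set.

### 4.3. Intervention Variable Selection

A *cell* is a connected set $L$ whose vertices all have the same set $G_L$ of parents outside $L$. Any orientation may be substituted inside a cell, since parent sets remain cliques and no directed triangle arises.

A cell is *live* if $|L|>1$ and the component of $H-G_L$ containing it meets $T$. By Lemma 1(a), the source of a live cell lies in $A$. Any other cell is a singleton or misses $A$. It therefore suffices to refine the cell $H$ until no live cell remains.

Large cliques are handled by the Meek separator theorem of Shiragur et al. (2023). For a connected chordal graph $L$ with clique number $\omega(L)$, it gives a randomized polynomial-time procedure that makes $O(\log\omega(L))$ parent queries in expectation and leaves chain components of size at most $|L|/2$. These components are cells.

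For the other cells we search for the source $r$. Apply Lemma 2 to $H[L]$ with target set $\{r\}$. Write $F_r(x)$ for the resulting set $E(x)$ when $x\ne r$, and put $F_r(r)=\emptyset$. By parts (b) and (c), $L$ splits into $\{r\}$ and further cells; we call all of these its *children*. The child containing $x\ne r$ is the component of $x$ in the common neighborhood of $F_r(x)$ in $L$. Its outside parents are $G_L\cup F_r(x)$.

Given a prior $\mu$ on $r$, *centroid search* repeats the following step until $r$ is known. Choose a nonempty clique $M$ such that every component of $L-M$ has posterior mass at most $1/2$. Learn $r$ if $r\in N[M]$, and otherwise learn the component of $L-N[M]$ containing $r$. Let $d_\mu(r)\le n$ be the number of steps.

A step takes $O(\log\omega(L))$ expected parent queries. Start at $u_0\in M$. For $i=0,1,2$, find the earliest parent $u_{i+1}$ of $u_i$ in $L$ by random pivoting in its parent clique. If some $u_i$ has no parent in $L$, it is $r$. Otherwise, by Lemma 1(a), an ancestor of $u_0$ within distance two of it lies in $\mathrm{Fa}(b)$ for some $b\in\mathrm{Fa}(u_0)$. If this ancestor precedes $u_1$, it is a parent of $u_1$, so it cannot precede $u_2$. Hence a directed path from $r$ to $u_3$ avoids $N[M]$, and $u_3$ identifies the component.

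We choose the priors from smaller live cells to larger ones. Define
$$g_\mu(r)=d_\mu(r)+\sum_{L'\text{ a live child for source }r}U(L').$$
Run multiplicative weights (Freund & Schapire, 1997) with gain vector $g_{\mu_j}$ at iteration $j$. For gains in $[0,\Gamma]$, it produces full-support priors $\mu_1,\ldots,\mu_J$ with $J=O(\Gamma^2\log n)$ and average regret at most one. Therefore
$$\frac1J\sum_jg_{\mu_j}(r)\ \le\ U(L):=\Big\lceil\max_j\mathbb E_{\mu_j}g_{\mu_j}\Big\rceil+1\qquad\text{for all }r\in L.\tag{1}$$
Let $\mu_L$ attain the maximum. Induction gives $U(L)\le(n+2)|L|$, so $J$ is polynomial.

**Algorithm 3: The complete strategy.** Treat each chain component as follows. Answer parent queries with Find, caching its results.

1. While some live cell has clique number above $\log n$, split it with a Meek separator.
2. In each remaining live cell, run centroid search with $\mu_j$ for a uniformly random $j$. Recurse on its live children.

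## 5. Theoretical Guarantee

We first establish correctness and running time, and then bound the cost.

### 5.1. Causal Effect Identifiability

Call $S\subsetneq K$ *closed* if no edge leaves the component $C_S$ of $H-S$ containing $K\setminus S$. A closed set is an initial segment of $K$.

**Lemma 4.** *Prepare terminates, keeps $S$ closed and $K\subseteq E\cup Z$, and either reports $Z$ correctly or returns an active pocket $(K,v)$ with $Q(v)=E$.*

*Proof.* Let $v$ be the last vertex of $K$. If $Z\ne\emptyset$, Lemma 2 gives $K\subseteq A$, $Q(v)=E$ and $\mathrm{Fa}(v)=E\cup Z$. If $Z=\emptyset$, then $K=E$. In both cases $v$ escapes $K$.

This justifies case 1. In case 2, Lemma 2(a) gives $K\subseteq\mathrm{Fa}(u)$, so only $v$ is ever marked.

In case 3 we have $u\neq v$. Otherwise $Z=\emptyset$ and $Q(v)\subsetneq E$, so a vertex of $E\setminus Q(v)$ would lie in a blind component of $H-Q(v)$, contrary to exposure. Thus $C_{Q(u)}$ contains $v$ and is not blind. It contains no parent of $u$ by Lemma 2(a), so it lies in $\mathrm{De}(u)$. Hence $Q(u)$ is closed.

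In case 4, $w$ is a parent of $u$. By Lemma 1(b), the last vertex $s$ of $N(B)$ has a parent in $B$, so $\mathrm{Pa}(s)\subseteq N[B]$.

- In (i), it follows that $C_{N(B)}\subseteq\mathrm{De}(s)$, so $N(B)$ is closed.
- In (ii), $s=v$ has a parent in a component that is not blind. This is impossible if $Z\ne\emptyset$.
- In (iii), the chosen paths lie in $A$. If $K\ne E$, both ends of each path are in $A$. If $K=E$, extend the path by a shortest escaping path from $x$, obtaining an induced path from $w$ to $T$. Lemma 1(c), applied to the graph induced by the chosen paths, now supplies the required vertex, which lies in $Z$.

Each iteration stops, marks $v$, enlarges $K$, or extends $S$ to a longer initial segment. Enlarging $K$ does not change $C_S$. On return, $S=G$ is closed, $R\subseteq C_S$, and $\mathrm{Pa}(v)\subseteq K\cup W(K)$. So the pocket is active. ∎

**Lemma 5.** *Only $O(n^3)$ pockets have positive value, and all their values are computable in polynomial time.*

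*Proof.* If $\tau_\pi(q,t)>4t$, two members of $\mathcal F_\pi(q,t)$ are disjoint, since otherwise any member would be a hitting set. So $G$ is the intersection of two minimal separators. We process the $O(n^3)$ such pockets by increasing $|R|$. It suffices to compute each $P_\pi(S)$, after which linear programming gives the value.

For an inner pocket $\pi'$, let $C'$ be the component of $H-K'$ containing $v$. It is not blind, so it misses $R'$ and lies in $\mathrm{De}(v')$. Thus no edge leaves $C'$.

Among the smaller pockets on our list with apex in $I$, write $\pi'\prec\pi''$ if they are disjoint, $v''\in C'$, and some orientation makes $\pi,\pi',\pi''$ all active. Activity only prescribes arcs, so this is decidable in polynomial time. The relation implies $R''\subseteq C'$ by Lemma 3(b). It also implies $C''\subsetneq C'$, so it is acyclic.

The apexes of disjoint inner pockets are ancestors of $v$. By Lemma 1(a), these pockets form a path in $\prec$.

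Conversely, take a path in $\prec$ whose last pocket is compatible with the activity of $\pi$ and with $\mathrm{Pa}(v)=S$. Suppose an orientation activates $\pi$ and the pockets up to $\pi'$. Redirect the edges inside $C'$ as in the witness for the next pair, or for the final condition. No edge leaves $C'$ in either orientation, so the result is an orientation. It meets the new condition and keeps $\pi$ active. The earlier pockets miss $C'$ and also stay active.

So $P_\pi(S)$ is the weight of a heaviest such path. The empty path is allowed when $\mathrm{Pa}(v)=S$ is compatible with the activity of $\pi$. ∎

**Theorem 1.** *Algorithm 3 always identifies every causal effect on $Y$, uses at most $p$ interventions, and runs in polynomial time.*

*Proof.* Find is correct by Lemma 4, and (P1) ends it once $t\ge n$. A cell entering step 2 of Algorithm 3 has at most $n2^{\log n}$ cliques. Each later cell is specified by one of these cliques and a component of its common neighborhood. So only polynomially many numbers $U(L)$ are needed. Lemma 5 covers the remaining computation. Caching gives the bound $p$. ∎

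### 5.2. Intervention Cost Analysis

Write $\mathrm{OPT}=\mathrm{OPT}(H)$. Call $c\in A$ *special* if $\mathrm{Fa}(c)$ is not a maximal clique, and let $\sigma(D)$ count the special vertices. For $v\in A$, put $Z_v=Z(Q(v))$.

**Lemma 6.** *Every orientation satisfies $\sigma(D)\le2\,\mathrm{OPT}$ and $\sum_{v\in A}(|Z_v|-1)_+\le\sigma(D)$.*

*Proof.* For each special $c$, let $c'$ be the source of a full component of $H-\mathrm{Fa}(c)$. By Lemma 1, $\mathrm{Pa}(c')=\mathrm{Fa}(c)$. Reversing $c\to c'$ can change only the answers at $c$ and $c'$.

One of them does change. After reversal, $c'$ lies in $A$. If both vertices lie in $A$ before and after, then $c$ escapes the old $\mathrm{Fa}(c')$, so $c\in Q(c')$ before reversal but not after. A correct strategy must therefore intervene on $c$ or $c'$. Each vertex is the tail of at most one chosen edge and the head of at most one. This proves the first bound.

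Passing to $H[A]$ keeps each $Q(v)$ exposed and replaces $W(Q(v))$ by $Z_v$, by Lemma 1(a). Orient $H[A]$ with as few ancestors of $T$ as possible. By Lemma 1(c), no vertex of any $Z_v$ is then an ancestor of $T$. Lemma 2(b,c) gives $Q(v)\subseteq\mathrm{Pa}(z)\subseteq Q(v)\cup Z_v$ for $z\in Z_v$. So all but one vertex of each of these disjoint cliques $Z_v$ has a nonmaximal family.

Each maximal clique is the family of exactly one vertex. The number of nonmaximal families in $H[A]$ is therefore independent of the orientation, and in $D$ it is at most $\sigma(D)$. ∎

**Lemma 7.** *Over the entire run, cases 3 and 4(i) of Prepare intervene on at most $2\sigma(D)$ vertices. The other cases cost at most $|Z(E)|+2$ during Find$(E)$.*

*Proof.* Let $S$ be produced by case 3 or 4(i). The source $c$ of $C_S$ has parent set $S$. It lies in $A$, because the last vertex of $K$ escapes $K$ and so $C_S$ meets $T$.

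Both $K\setminus S$ and $W(K)$ supply a vertex of $C_S$ adjacent to all of $S$. Choose one, $y$, different from $c$. Going backwards along a directed path from $c$ to $y$, each vertex has all of $S$ among its parents, because parent sets are cliques. So $c$ is special, and at most $\sigma(D)$ sets $S$ occur.

Each $S$ accounts for at most two vertices $u$. In case 3, $u$ is the last vertex $s$ of $S$. In case 4(i), $B$ is the component of $H-S$ containing $\mathrm{Pa}(s)\setminus S$. The vertices of $S$ with a parent in $B$ include $u$, are unmarked, and lie outside the previous closed set. So $u$ is the least-numbered of them.

For the second claim, case 2 concerns one vertex, case 4(iii) adds a vertex of $Z(E)$, and the remaining cases end Find. ∎

Let $\mathrm{opt}(\pi)$ be the minimax cost of determining the answers in $I$ when only the filling of $\pi$ is unknown. By Lemma 3(a) and additivity,
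$$\sum_\pi\mathrm{opt}(\pi)\le\mathrm{OPT}\quad\text{for every family of disjoint active pockets.}\tag{2}$$

**Lemma 8.** $\mathrm{opt}(\pi)\ge\max\{|W(K)|,\mathrm{val}(\pi)\}$.

*Proof.* An orientation starting with $G,v$ has $A\cap I=\emptyset$. For $z\in W(K)$, one starting with $G,z,v$ has $A\cap I=\{z\}$. Their answers in $I$ differ only at $z$. So the first filling forces an intervention on every vertex of $W(K)$.

For the second bound, use induction and suppose $\tau_\pi(q,t)>4t$. Linear programming duality gives a random member $S\setminus G$ of $\mathcal F_\pi(q,t)$ that contains each vertex with probability below $1/(4t)$. Take an orientation with $\mathrm{Pa}(v)=S$ and disjoint inner pockets of total value at least $q$. Refill these pockets independently from their hardest priors. By induction and additivity, a correct deterministic strategy spends at least $q$ interventions inside them in expectation.

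Let $x_1,x_2,\ldots\in I$ be its interventions when all answers are $\bot$. If $z_\pi(x_i)\notin S$, Lemma 3(c) shows that $x_i$ answers $\bot$ and lies in no inner pocket. For $j\le2t$, this holds for all $i\le j$ with probability above $1/2$. Each $S$ has probability below $1/4$, so at least two choices of $S$ remain, and the strategy cannot stop. It therefore spends at least $t$ further interventions in expectation. ∎

An active pocket is *bare* if it has no inner pocket. It is *light* if every inner pocket has $|R'|\le|I|/2$. For $v\in A$, define the following maxima over active pockets with apex $v$, each zero if no pocket qualifies:
$$a(v)=\max_\pi\big(\mathrm{val}(\pi)-P_\pi(D)\big)_+,\qquad b(v)=\max_{\pi\text{ bare}}|W(K)|,\qquad m(v)=\max_{\pi\text{ light}}|W(K)|.$$

**Lemma 9.** *$\sum_va(v)\le\mathrm{OPT}$, $\sum_vb(v)\le\mathrm{OPT}$, and $\sum_vm(v)\le(1+\log n)\,\mathrm{OPT}$.*

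*Proof.* For each positive term, choose a maximizing pocket. By Lemma 3(b), the pockets chosen for one sum form a forest under inclusion.

For $a$, the number $P_\pi(D)$ is at least the total value of the children of $\pi$ in this forest. The sum telescopes to at most the total value of the roots. For $b$, the pockets are disjoint. For $m$, pockets with equal $\lfloor\log|I|\rfloor$ are disjoint. In each case, apply Lemma 8 and (2). ∎

**Lemma 10.** *If the current pocket is not bare and $t\ge\max\{|Z_v|,a(v)+1\}$, then (P3) succeeds with probability at least $9/10$.*

*Proof.* We first construct a minimal separator $S$ with $G\subsetneq S\subseteq\mathrm{Pa}(v)$ and $P_\pi(S)\ge P_\pi(D)$. Put $S=\mathrm{Pa}(v)$. Since there is an inner pocket, the last parent $u$ of $v$ lies in $I$.

Suppose $S$ is not a minimal separator, so that $\mathrm{De}(v)$ is its only full component. A parent of $u$ outside $S$ would lie in a second full component. Hence $\mathrm{Fa}(u)=S$. All of $S$ escapes through $v$, so an active pocket with apex $u$ would have clique $S$. Its nonempty set $W(S)$ would again give a second full component. Nor is $u$ in the interior of an inner pocket, since its neighbor $v$ lies outside $K'\cup I'$.

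Reversing $u\to v$ therefore keeps $\pi$ and all its inner pockets active. Repeating this shrinks $\mathrm{Pa}(v)$ until it is the required separator.

The number $q$ in (P3) satisfies $q\le P_\pi(D)$, and $|S\setminus G|\le|Z_v|\le t$. So $S\setminus G\in\mathcal F_\pi(q,t)$. Also $q+t>\mathrm{val}(\pi)$, so $\tau_\pi(q,t)\le4t$. All $12t$ samples miss $S\setminus G$ with probability at most $e^{-3}<1/10$. ∎

**Theorem 2.** *Any $k$ parent queries about $D$ are answered with $O(k+\min\{\omega,\lambda\}\,\mathrm{OPT})$ interventions in expectation.*

*Proof.* Lemmas 6 and 7 cover the cost of Prepare. Consider a call of Find that reaches a pocket with apex $v$, so that $Z=Z_v$. Distinct calls have distinct apexes, because $E=Q(v)$.

The first part of (P2) involves fewer than $2t$ vertices, and a round contains at most $2\min\{|Z|,2\lambda+3\}+1$ probes. So round $t$ costs $O(t\min\{|Z|+1,\lambda\})$. We claim that, whatever happened earlier, a round with
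$$t\ \ge\ t_v:=1+|Z|+a(v)+b(v)+m(v)/\log n$$
ends the call with probability at least $3/4$. In a bare pocket, (P1) ends the call. We may thus assume $Z\ne\emptyset$.

In a pocket that is not light, a trial succeeds with probability above $1/2$, by Lemma 3(c). There are at most $|Z|$ successes, so the expected number of such trials is at most $2t$. With probability at least $7/8$, the trials therefore end the call or meet a light pocket. In the latter case $|W(K)|\le m(v)$ from then on. At most one candidate lies in $K$ and the others lie in $W(K)$, so $|\Lambda_t|\le m(v)+1$.

By Lemma 10, each probe succeeds or ends the call with conditional probability at least $9/10$. By the gambler's ruin bound, failures ever outnumber successes with probability at most $1/9$. Since $1/8+1/9<1/4$, it remains to show that $2\lambda+3$ successful probes end the call.

After a probe, any vertex added to $K$ by a later probe lies in the families of at most half of the earlier probe's candidates. So every two successes halve $|\Lambda_t|$. After $2\lambda$ successes, $|\Lambda_t|\le(m(v)+1)/\log n\le t$.

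Let $y^*$ be the last vertex of $Z$ in the reference orientation. Then
$$Z\subseteq\mathrm{Fa}_0(y^*)\subseteq Z\cup W(\mathrm{Fa}(v)).$$
If $W(\mathrm{Fa}(v))\ne\emptyset$, then $(\mathrm{Fa}(v),v)$ is a bare active pocket. Hence $|W(\mathrm{Fa}(v))|\le b(v)$, and $y^*$ is always a candidate.

The next probe intervenes on all candidates, which puts $y^*$ in $K$. Any other candidate whose reference family contains $y^*$ lies outside $Z$ and has now answered $\bot$. So only $y^*$ remains. The following probe intervenes on $\mathrm{Fa}_0(y^*)$, making $K=\mathrm{Fa}(v)$. A third ends the call by (P1). This proves the claim.

Round costs double, while beyond $t_v$ the probability of continuing falls by a factor of at least four. The expected cost of the rounds is thus $O(t_v\min\{|Z|+1,\lambda\})$. Treating $|Z|\le1$ and $|Z|\ge2$ separately, this is
$$O\Big(1+\min\{\omega,\lambda\}\big[(|Z_v|-1)_++a(v)+b(v)+m(v)/\log n\big]\Big).$$
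Sum over the at most $k$ calls, using Lemmas 6 and 9. ∎

**Proposition 2.** *Algorithm 3 makes $O(\min\{\log\omega,\lambda\}\,\mathrm{OPT})$ parent queries in $H$ in expectation.*

*Proof.* **Step 1.** This step is empty unless $\omega>\log n$. Let $M$ be a maximum clique of a live cell $L$. Some path from $M$ to $T$ avoids $G_L$; let $u$ be its last vertex in $M$. Reorient $L$ with $M$ first and $u$ last in $M$. Then $u\in A$, and the other $|M|-1$ vertices of $M$ are special.

This can be done in disjoint cells simultaneously. By Lemma 6, at most $2\,\mathrm{OPT}/(2^i-1)$ disjoint live cells have clique number at least $2^i$. The cells that are split form a forest of depth at most $\log n$. So at most $2\,\mathrm{OPT}\log n/(2^i-1)$ of them have clique number at least $2^i$. The expected number of queries is at most
$$\sum_{i:\ 2^{i+1}>\log n}O(i)\,\frac{\mathrm{OPT}\log n}{2^i}=O(\lambda\,\mathrm{OPT}).$$

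**Step 2.** Let $L_1,\ldots,L_h$ be the live cells left by step 1. By (1), the expected number of centroid steps is at most $\sum_iU(L_i)$. Each costs $O(\min\{\log\omega,\lambda\})$ expected queries. We show that $\sum_iU(L_i)\le10\,\mathrm{OPT}$.

Let $\beta(\mu)$ be the least expected number of questions $x\mapsto F_r(x)$ needed to determine $r\sim\mu$. Suppose $\mu$ is not a point mass. Let $x$ be an optimal first question, and let $M$ be the clique chosen by centroid search.

For a component $C$ of $L-N[M]$, the value $F_r(x)$ is constant over $r\in C$ unless $x\in N[C]$. The components with $x\in N[C]$ all lie in one component of $L-M$, so their total mass is at most $1/2$. On every other component, the first question can be omitted. Therefore
$$\beta(\mu)\ge\tfrac12+\sum_C\mu(C)\,\beta(\mu\mid C),$$
and induction gives $\mathbb E_\mu d_\mu\le2\beta(\mu)$.

Now redraw the orientation inside $L_1,\ldots,L_h$. In each live cell $L$, draw its source from $\mu_L$ and recurse independently. Give every other child a fixed orientation. Call the result $D'$. Unrolling the definition of $U$ gives
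$$\sum_iU(L_i)\le\mathbb E\sum_L\big(2\beta(\mu_L)+2\big),\tag{3}$$
where $L$ ranges over the live cells that occur. Their sources are distinct special vertices of $D'$, so there are at most $2\,\mathrm{OPT}$ of them.

Run an optimal response-only strategy on $D'$. Let $c(L)$ count the children of $L$ in which it intervenes. Children that are not live are pairwise disjoint. Hence $\sum_Lc(L)$ is at most the number of interventions plus the number of live cells, and its expectation is at most $3\,\mathrm{OPT}$.

Condition on the occurrence of $L$ and on all choices outside it. A player asking questions $F_r(x)$ can simulate the strategy. At the first intervention $x$ in a child, the player asks for $F_r(x)$, which identifies that child and its outside parents. The player then draws the orientation inside the child and answers all further interventions there.

The final output determines $r$, by Lemma 2(a). So the conditional expectation of $c(L)$ is at least $\beta(\mu_L)$. The right side of (3) is therefore at most $6\,\mathrm{OPT}+4\,\mathrm{OPT}$. ∎

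**Theorem 3 (Main theorem).** *For every essential graph $\mathcal G$ and every DAG in its class, Algorithm 3 identifies all causal effects on $Y$ in polynomial time. It always uses at most $p$ interventions, and in expectation it uses*
$$O\big(\min\{\omega,\log\log n\}\big)\cdot\mathrm{OPT}(\mathcal G),\qquad n=\max\{p+1,4\}.$$

*Proof.* Parent queries are answered exactly, so their sequence does not depend on the random choices of Find. Condition on this sequence and apply Theorem 2, and then Proposition 2. Sum over components by Proposition 1. Theorem 1 gives the remaining claims. ∎

**Theorem 4.** *For infinitely many $p$, there is an essential graph $\mathcal G$ on which every correct deterministic strategy has worst-case cost $\Omega(\sqrt{\log p})\cdot\mathrm{OPT}(\mathcal G)$.*

*Proof.* Fix $g\ge2$. A *gadget* at a vertex $y$ has $g$ disjoint cliques of size $2g$, all joined to $y$. For every $g$-subset $S$ of one of these cliques, it also has a vertex $y_S$ joined to $S$. Attach a gadget at $Y$, then at each $y_S$, and so on for $g$ levels. The resulting undirected graph is chordal and has $2^{O(g^2)}$ vertices.

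*A randomized strategy of cost $O(g^2)$.* Suppose $y\in A$. The clique vertices of its gadget that lie in $A$ are parents of $y$, so they form a subset $Z$ of one clique. Intervene on the $2g^2$ clique vertices in random order until a vertex of $Z$ is found, and then on its whole clique. The answers reveal $Z$ and its order.

By Lemma 2, $y_S\in A$ requires $S$ to be the first $g$ vertices of $Z$. Test this one vertex $y_S$, if it exists, and descend if it lies in $A$. All other branches miss $A$. A level with $|Z|\ge g$ costs $O(g)$ in expectation. A level with $|Z|<g$ is the last and costs at most $2g^2$.

*A deterministic lower bound of $g^3$.* Consider orientations in which $A$ is a chain $Y,S_1,y_{S_1},S_2,\ldots,y_{S_j}$ directed towards $Y$. They exist by Lemma 1(c), since each component outside the chain has a clique as its neighborhood.

An adversary maintains such a chain, ending at $y$. By Lemma 3(a), the answers at vertices not behind $y$ do not depend on how the chain continues. To an intervention behind $y$, the adversary answers $\bot$ and crosses out one clique vertex of the gadget at $y$. This is the intervened vertex itself, or a vertex of $S$ if the intervention is at or behind $y_S$.

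After at most $g^2$ such interventions, some clique still contains a $g$-set $S$ with no vertex crossed out. Ending the chain at $y$ and extending it through $S$ are then both consistent, so the strategy cannot stop. After the $g^2$-th, the adversary extends the chain to $y_S$, behind which no intervention has occurred. Each level thus costs $g^2$, and the ratio is $\Omega(g)=\Omega(\sqrt{\log p})$. ∎

## 6. Conclusion

When only the response is observed, all causal effects on it can be identified at a cost within a doubly logarithmic factor of the best possible, on every essential graph. Randomization is essential for this guarantee. Like that of Wang et al. (2020), the analysis concerns exact distributions and counts interventions rather than samples. We do not know whether a constant factor is attainable in polynomial time when clique sizes are unbounded.
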